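# ON THE LIMITS OF PROJECTION METHODS UNDER VANISHING PERTURBATIONS OF THIN CONSTRAINT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the possible limits of two projection methods for inverse-strongly monotone variational inequalities in a Hilbert space when the constraint set carries errors that vanish in the Hausdorff distance. For the anchored iteration of Xu and Wang, the limit, when it exists, is a firmly nonexpansive function of the anchor with values in the solution set. Every such function occurs, provided that the constraint set is bounded and the problem is posed in a subspace of sufficiently large codimension. For the method with small steps and a moving compact convex set in an infinite-dimensional space, we prove a dichotomy. Suppose that the set and its perturbations have a common concave modulus of continuity $\omega$. If $\int_0^1\omega(t)t^{-3/2}dt<\infty$, the method has a single limit, which the perturbations do not affect. Otherwise its continuous limits are all the motions that respect the constraint and a two-point dissipation inequality. In that case the errors alone can add to the problem any maximal monotone operator whose domain is a dense subset of a fixed constraint set.

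2020 Mathematics Subject Classification: 47H05, 47H09, 47J25, 34G25.

Keywords: metric projection, inverse-strongly monotone mapping, firmly nonexpansive mapping, sweeping process, perturbation, Hausdorff distance.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space, convex sets are nonempty, and $d_H$ is the Hausdorff distance. The metric projection $P_Cx$ of $x$ onto a closed convex set $C$ is the unique point of $C$ with
$$\langle x-P_Cx,\,c-P_Cx\rangle\le0\qquad(c\in C).$$
We fix an $\alpha$-inverse-strongly monotone mapping $T:H\to H$. This means that $\alpha>0$ and
$$\Theta(x,y):=\langle Tx-Ty,x-y\rangle\ge\alpha\|Tx-Ty\|^2\qquad(x,y\in H).$$
Then $T$ is Lipschitz, and $I-\lambda T$ is nonexpansive for $0\le\lambda\le2\alpha$. For a closed convex set $\Omega$, let $VI(\Omega,T)$ be the set of $p\in\Omega$ with $\langle Tp,x-p\rangle\ge0$ for all $x\in\Omega$. The fixed point set of a mapping $S$ is written $F(S)$. A mapping $Q$ is firmly nonexpansive if
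$$\|Qu-Qu'\|^2\le\langle u-u',Qu-Qu'\rangle,$$
or equivalently if the set of pairs $(Qu,u-Qu)$ is monotone.

Let $S:H\to H$ be nonexpansive and put $F=F(S)\cap VI(\Omega,T)$. Anchored iterations for finding a point of $F$ were studied by Iiduka and Takahashi [9], and the stability of fixed point iterations under changes of the set by Alber [1]. Xu and Wang [16] considered
$$x_0=u\in\Omega,\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_nSP_{\Omega_n}(x_n-\lambda_nTx_n),\tag{1.1}$$
allowing perturbations of $S$ as well. Their theorem gives convergence to $P_Fu$ when $d_H(\Omega_n,\Omega)$ has a nonincreasing bound of order $o(\alpha_n)$.

The counterpart of (1.1) with small steps and a moving set $\Gamma(t)$, $0\le t\le1$, is
$$x_0=P_{\Gamma(0)}x,\qquad x_k=P_{\Gamma(k/N)}\Big(x_{k-1}-\frac1NTx_{k-1}\Big),\qquad X^{\Gamma,N}_tx:=x_{\lfloor Nt\rfloor}.\tag{1.2}$$
For $T=0$ this is Moreau's catching-up algorithm for the sweeping process. It converges when $\Gamma$ is continuous and either has bounded variation [12] or has values with nonempty interior [11]. Later work on irregular moving sets [6, 8, 13] also uses interior conditions.

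These results give conditions under which errors in the set do no harm. We ask what the methods compute when such conditions fail. For thin sets, the answer is that the errors can act as an arbitrary monotone operator.

Theorem 2.1 treats (1.1) for a bounded problem posed in a subspace of large codimension. The possible limit mappings $u\mapsto\lim x_n$ are then exactly the firmly nonexpansive mappings into $F$. Theorem 2.3 treats (1.2) for compact sets in infinite dimension with a common modulus of continuity $\omega$. The limit is unique and stable if
$$\int_0^1\frac{\omega(t)}{t^{3/2}}\,dt<\infty.\tag{1.3}$$
If (1.3) fails, every continuous motion that respects the constraint, and brings points together at least as fast as $T$ does, is a limit. We do not determine the least admissible codimension in the first theorem, or the finite-dimensional analogue of the second.

Several ingredients have predecessors. Lemma 1.4 is a form of the representations of monotone operators due to Krauss [10] and Fitzpatrick [7]. We use it to shape a thin convex set, which is then made to oscillate. That fast oscillations produce a drift is familiar in control theory [14], and Baillon, Combettes and Cominetti [3] showed that cycles of three or more projections have no variational characterization. Formula (2.10) is the leapfrog interpolation of [2, 4], and the halving argument in Theorem 2.3(b) is modelled on Young's [17]. Condition (1.3) is Bernstein's condition for absolute convergence of Fourier series [18, Chapter VI], and the first half of the proof of Lemma 1.5 is a version of its classical sharpness.

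We need two known lemmas and three further ones.

**Lemma 1.1.** [12] *For closed convex sets $C,D$ and $x\in H$,*
$$\|P_Cx-P_Dx\|^2\le2\big(d(x,C)+d(x,D)\big)\,d_H(C,D).$$

**Lemma 1.2.** [15] *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nt_n+e_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $t_n\to0$, $e_n\ge0$ and $\sum e_n<\infty$. Then $s_n\to0$.*

**Lemma 1.3.** *Let $C$ be closed and convex, $q\in C$, $y,z\in H$ and $\lambda,\varepsilon\ge0$. Suppose that*
$$\langle z-\lambda Tz+y-q,\,c-q\rangle\le\varepsilon\qquad(c\in C).$$
*For $x\in H$ put $d=x-z$ and $e=P_C(x-\lambda Tx)-q$. Then*
$$\|e\|^2+\Big(1-\frac\lambda{2\alpha}\Big)\|d-e\|^2\le\|d\|^2-2\langle y,e\rangle+2\varepsilon.$$

*Proof.* Put $\tau=Tx-Tz$. Take $c=q+e$ in the hypothesis and add the projection inequality tested at $q$. This gives
$$\langle e-d,e\rangle\le-\lambda\langle\tau,e\rangle-\langle y,e\rangle+\varepsilon.$$
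It remains to use $2\langle e-d,e\rangle=\|e\|^2-\|d\|^2+\|d-e\|^2$ and
$$-\langle\tau,e\rangle\le-\alpha\|\tau\|^2+\langle\tau,d-e\rangle\le\frac{\|d-e\|^2}{4\alpha}.\qquad\square$$

**Lemma 1.4.** *Let $E$ be a Hilbert space, let $K\subset E$ and $A\subset K\times E$ be bounded, and let $\nu\ge0$. Suppose that $\langle a-a',p-p'\rangle\ge-\nu$ for all $(p,a),(p',a')\in A$. Choose $M$ with $|\langle a,x-p\rangle|\le M$ for $(p,a)\in A$, $x\in K$. In $\hat E=E\oplus\mathbb R$ define*
$$V(x)=(x,1),\qquad U(p,a)=\tfrac12\big(a,\,M-\langle a,p\rangle\big),$$
*and put $W=(K\times\{0\})\cup\{(p,U(p,a)):(p,a)\in A\}$. Then, for $(p,a)\in A$ and $(x,w)\in W$,*
$$\langle w,V(p)\rangle\ge0,\qquad\langle U(p,a),V(x)\rangle-\langle w,V(p)\rangle\ge\langle a,x-p\rangle-\nu.\tag{1.4}$$

*Proof.* For $(p,a)\in A$ and $x\in K$,
$$\langle U(p,a),V(x)\rangle=\tfrac12\big(M+\langle a,x-p\rangle\big)\ge\max\{0,\langle a,x-p\rangle\}.$$
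This proves the first inequality, and also the second when $w=0$. For $(x,w)=(p',U(p',a'))$, the left side of the second inequality equals
$$\tfrac12\langle a+a',p'-p\rangle=\langle a,p'-p\rangle+\tfrac12\langle a'-a,p'-p\rangle.\qquad\square$$

By a *modulus* we mean a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.

**Lemma 1.5.** *Let $\omega$ be a modulus for which (1.3) fails, and let $\delta>0$. There are a finite-dimensional Euclidean space $Z$ and smooth periodic curves $\xi,\zeta:\mathbb R\to Z$ such that, for all $s,t$,*

(1) $\|\xi(t)\|\le\delta$, $\|\zeta(t)\|\le\delta$ *and* $|\langle\xi(s),\dot\xi(t)\rangle|\le\delta$;

(2) $\langle\zeta(t),\dot\zeta(t)\rangle=0$ *and* $\langle\zeta(t),\dot\xi(t)\rangle=1$;

(3) $\langle\xi(s),\dot\zeta(t)\rangle\ge-1$, *with equality if* $s=t$;

(4) $\|\zeta(t)-\zeta(s)\|\le\delta\,\omega(|t-s|)$ *if* $|t-s|\le1$.

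*Proof.* We first find numbers $c_m\ge0$ with $\sum c_m=\infty$, $\sum c_m^2<\infty$ and
$$\sum_{m\ge1}c_m^2|e^{\mathrm imh}-1|^2\le C\omega(h)^2\qquad(0<h\le1).\tag{1.5}$$
Put $a_j=\min\{1,2^{j/2}\omega(2^{-j})\}$ for $j\ge0$. Then $\sum a_j=\infty$, and $a_j\le2^{|j-k|/2}a_k$ by concavity and monotonicity. Let $J$ be the set of $j$ such that $a_l\le2^{|l-j|/4}a_j$ for all $l$. For each $k$, an index $j$ maximizing $2^{-|j-k|/4}a_j$ belongs to $J$ and satisfies $a_k\le2^{-|j-k|/4}a_j$. Hence $\sum_{j\in J}a_j=\infty$.

Set $c_m=2^{-j}a_j$ if $2^j\le m<2^{j+1}$ with $j\in J$, and $c_m=0$ otherwise. The first two requirements hold. For $2^{-k-1}<h\le2^{-k}$, the sum in (1.5) is at most
$$4\cdot2^{-k}\sum_{j\in J}2^{-|j-k|}a_j^2.$$
Treat $j\le k$ and $j>k$ separately, and let $j'$ be the element of $J$ nearest to $k$ in the range considered. Then $a_j^2\le2^{|j-j'|/2+|j'-k|}a_k^2$, so $2^{-|j-k|}a_j^2\le2^{-|j-j'|/2}a_k^2$. Since $2^{-k}a_k^2\le4\omega(h)^2$, we obtain (1.5).

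Now take $Z=\mathbb C^n$ with its real inner product, put $\Sigma=c_1+\dots+c_n$, and let
$$\xi(t)=\eta\Big(\frac{e^{\mathrm imt}}m\Big)_{m\le n},\qquad\zeta(t)=\frac1{\eta\Sigma}\big(\mathrm ic_me^{\mathrm imt}\big)_{m\le n}.$$
Property (2) is immediate, and
$$\langle\xi(s),\dot\xi(t)\rangle=\eta^2\sum_{m\le n}\frac{\sin m(s-t)}m,\qquad\langle\xi(s),\dot\zeta(t)\rangle=-\frac1\Sigma\sum_{m\le n}c_m\cos m(s-t).$$
The second formula gives (3). The partial sums of $\sum m^{-1}\sin mh$ are uniformly bounded [18]. Hence a small $\eta>0$ gives the bounds on $\xi$ for all $n$. A large $n$ then gives the bounds on $\zeta$, because $\Sigma\to\infty$. □

## 2. Main Results

We begin with (1.1), whose iterates we write $x_n(u)$. The closed convex sets $\Omega_n$ never depend on $u$. The following conditions will be used.

$(P_1)$: $F\ne\emptyset$, and $\alpha_n,\beta_n,\gamma_n\in[0,1]$ have sum $1$. Moreover $\alpha_n\to0$, $\sum\alpha_n=\infty$ and
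$$0<\liminf\beta_n\le\limsup\beta_n<1,\qquad0<\inf\lambda_n\le\sup\lambda_n<2\alpha.$$

$(P_2)$: $\Omega$ is bounded and lies in a closed subspace $E$ with $\dim E^\perp\ge2\dim E+2$. For $x\in E$ and $y\in E^\perp$,
$$T(x+y)=Tx\in E,\qquad S(x+y)=Sx+y.$$

The parameters in $(P_1)$ are those of [16]. Every problem with a bounded constraint set satisfies $(P_2)$ after dummy variables have been added.

**Theorem 2.1.** *Assume $(P_1)$.*

(a) *If $d_H(\Omega_n,\Omega)\to0$ and $x_n(u)\to Qu$ strongly for each $u\in\Omega$, then $Q$ is a firmly nonexpansive mapping of $\Omega$ into $F$.*

(b) *Assume also $(P_2)$, and let $\sigma_n>0$ be nonincreasing with $\sigma_n\to0$ and $\alpha_n/\sigma_{n+1}^2\to0$. For every firmly nonexpansive $Q:\Omega\to F$ there are closed convex sets $\Omega_n$ with $d_H(\Omega_n,\Omega)\le\sigma_n$ such that $x_n(u)\to Qu$ strongly, uniformly in $u\in\Omega$.*

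*Proof.* Write $v_n=P_{\Omega_n}(x_n-\lambda_nTx_n)$ and $\kappa=1-\sup\lambda_n/(2\alpha)>0$.

(a) Let $p=Qu$. Since $\liminf\gamma_n>0$, (1.1) gives $Sv_n\to p$. Along a subsequence, $\lambda_n\to\lambda>0$ and, by Lemma 1.1, $v_n\to v=P_\Omega(p-\lambda Tp)$. Thus $Sv=p$. For $z\in F$, Lemma 1.3 with $q=z$, $y=0$, $\varepsilon=0$ yields
$$\|p-z\|^2\le\|v-z\|^2\le\|p-z\|^2-\kappa\|p-v\|^2.$$
Hence $v=p$, and $p\in F$.

Put $D_n=x_n(u)-x_n(u')$ and $D=Qu-Qu'$. We have
$$\|D_{n+1}\|^2\le\|D_{n+1}-\alpha_n(u-u')\|^2+2\alpha_n\langle u-u',D_{n+1}\rangle.\tag{2.1}$$
The first term on the right is at most $(1-\alpha_n)^2\|D_n\|^2$. Therefore
$$\|D_{n+1}\|^2-\|D_n\|^2\le2\alpha_n\big(\langle u-u',D\rangle-\|D\|^2+o(1)\big).$$
As $\sum\alpha_n=\infty$, this forces $\|D\|^2\le\langle u-u',D\rangle$.

(b) Apply Lemma 1.4 with $K=\Omega$, $A=\{(Qu,u-Qu):u\in\Omega\}$ and $\nu=0$. Identify the complexification $\hat E\oplus\mathrm i\hat E$, with its real inner product, with a subspace of $E^\perp$. Let $B$ bound $\|w+\mathrm iV(x)\|$ for $(x,w)\in W$.

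Choose $\gamma>0$ with $\beta_n,\gamma_n\ge\gamma$ for large $n$, and put $r_n=\gamma\sigma_n/(2B)$. Then $\alpha_n/(r_nr_{n+1})\to0$. From a sufficiently large index $n_0$ on, define $\theta_n\in[0,\pi/2]$ and $b_n,c_n\in\mathbb C$ by $c_{n_0}=r_{n_0}$ and
$$\sin\theta_n=\frac{\alpha_n}{r_nr_{n+1}},\qquad c_{n+1}=\frac{r_{n+1}}{r_n}e^{\mathrm i\theta_n}c_n,\qquad c_{n+1}=\beta_nc_n+\gamma_nb_n.$$
Set $\Omega_n=\Omega$ for $n<n_0$, and otherwise
$$\Omega_n=\overline{\operatorname{conv}}\,\{x+b_n(w+\mathrm iV(x)):(x,w)\in W\}.$$
Since $|b_n|\le2r_n/\gamma$, we have $d_H(\Omega_n,\Omega)\le\sigma_n$.

Below, $C$ denotes constants independent of $n$ and $u$. We have
$$\gamma_n(b_n-c_n)=c_{n+1}-c_n+\alpha_nc_n,\qquad|c_{n+1}-c_n|^2\le r_n^2-r_{n+1}^2+2\alpha_n\theta_n,$$
$$2\operatorname{Re}\big(\bar c_n(c_{n+1}-c_n)\big)=r_{n+1}^2-r_n^2-|c_{n+1}-c_n|^2.$$
Because $\bar b_n(b_n-c_n)=|b_n-c_n|^2+\bar c_n(b_n-c_n)$, it follows that
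$$\bar b_n(b_n-c_n)=\rho_n+\mathrm i\frac{\alpha_n}{\gamma_n},\qquad|\rho_n|\le C\big(r_n^2-r_{n+1}^2+\alpha_n(\theta_n+r_n^2)\big),\tag{2.2}$$
with $\rho_n$ real.

Fix $u\in\Omega$ and put
$$p=Qu,\quad a=u-p,\quad\psi=U(p,a)+\mathrm iV(p),\quad z_n=p+c_n\psi,\quad q_n=p+b_n\psi.$$
Then $q_n\in\Omega_n$, and $(P_2)$ gives $Tz_n=Tp\in E$ and $Sq_n=q_n$. Let $v=x+b_n\psi'$, with $\psi'=w+\mathrm iV(x)$, be one of the points generating $\Omega_n$. Inequality (1.4) says that $\langle\mathrm i\psi,\psi'\rangle\ge\langle a,x-p\rangle$. Using (2.2), $\langle\mathrm i\psi,\psi\rangle=0$ and $\langle Tp,x-p\rangle\ge0$, we get
$$\begin{aligned}\Big\langle z_n-\lambda_nTz_n+\frac{\alpha_n}{\gamma_n}a-q_n,\,v-q_n\Big\rangle&\le\frac{\alpha_n}{\gamma_n}\langle a,x-p\rangle-\langle\bar b_n(b_n-c_n)\psi,\psi'-\psi\rangle\\&\le2B^2|\rho_n|=:\varepsilon_n.\end{aligned}$$
The bound extends to all $v\in\Omega_n$ by convexity and continuity.

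Put $d_n=x_n-z_n$, $e_n=v_n-q_n$ and $g_n=Sv_n-q_n$. Lemma 1.3 gives
$$\|g_n\|^2\le\|e_n\|^2\le\|d_n\|^2-\kappa\|d_n-e_n\|^2-\frac{2\alpha_n}{\gamma_n}\langle a,e_n\rangle+2\varepsilon_n.\tag{2.3}$$
Since $z_{n+1}=\alpha_np+\beta_nz_n+\gamma_nq_n$, we have $d_{n+1}=\alpha_na+\beta_nd_n+\gamma_ng_n$. Also
$$\|\beta_nd_n+\gamma_ng_n\|^2=(1-\alpha_n)\big(\beta_n\|d_n\|^2+\gamma_n\|g_n\|^2\big)-\beta_n\gamma_n\|d_n-g_n\|^2.$$
Combining these with (2.3), we obtain
$$\begin{aligned}\|d_{n+1}\|^2\le{}&(1-\alpha_n)^2\|d_n\|^2+\alpha_n^2\|a\|^2+2\varepsilon_n\\&+(1-\alpha_n)\big[2\alpha_n\langle a,d_n-e_n\rangle-\kappa\gamma_n\|d_n-e_n\|^2\big]\\&+\gamma_n\big[2\alpha_n\langle a,g_n-d_n\rangle-\beta_n\|g_n-d_n\|^2\big].\end{aligned}$$
Each square bracket is at most $C\alpha_n^2$. The numbers $s_n=\sup_u\|d_n\|^2$ are finite and satisfy
$$s_{n+1}\le(1-\alpha_n)s_n+C\alpha_n(\alpha_n+\theta_n+r_n^2)+C(r_n^2-r_{n+1}^2).$$
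Lemma 1.2 gives $s_n\to0$. Finally, $\|z_n-Qu\|\le Br_n\to0$. □

Some thinness is necessary in (b). Suppose that $T=0$, $S=I$ and $u$ is an interior point of $\Omega$. Then $u\in\Omega_n$ for large $n$, and so $x_n(u)\to u$. The next result shows that the scale $\sqrt{\alpha_n}$ in (b) is sharp.

**Proposition 2.2.** *Let $\Omega$ be the closed unit disc of a two-dimensional subspace $E\subset H$, let $T=0$ and $S=I$, and assume $(P_1)$. Let $J$ be the rotation of $E$ through $\pi/2$. If $\sigma_n:=d_H(\Omega_n,\Omega)=O(\sqrt{\alpha_n})$, then the firmly nonexpansive mapping $Q=(I+J)^{-1}$ is not the limit mapping of (1.1).*

*Proof.* Suppose that it is. Take $p_0\in E$ of norm $1/2$. For $j\in\mathbb Z/4\mathbb Z$ put $p_j=J^jp_0$ and $u_j=p_j+p_{j+1}$, so that $Qu_j=p_j$. Write
$$x_n^j=x_n(u_j),\quad v_n^j=P_{\Omega_n}x_n^j,\quad k_n^j=x_n^j-v_n^j,\quad\Lambda_N=\sum_{n\le N}\alpha_n.$$
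Then $x_n^j,v_n^j\to p_j$ and $x_{n+1}^j=\alpha_nu_j+(1-\alpha_n)x_n^j-\gamma_nk_n^j$. Summation gives
$$\Lambda_N^{-1}\sum_{n\le N}\gamma_nk_n^j\to p_{j+1}.\tag{2.4}$$

Apply (2.1) to $u_j,u_l$. As $I-P_{\Omega_n}$ is firmly nonexpansive, the first term on its right side is at most $(1-\alpha_n)^2\|D_n\|^2-\gamma_n^2\|k_n^j-k_n^l\|^2$. Since $\langle u_j-u_l,p_j-p_l\rangle=\|p_j-p_l\|^2$, summation gives
$$\sum_{n\le N}\|k_n^j-k_n^l\|^2=o(\Lambda_N).\tag{2.5}$$

Next, $\delta_n=d(x_n^j,\Omega)$ satisfies $\delta_{n+1}^2\le\beta_n\delta_n^2+\sigma_n^2$, and $\|k_n^j\|\le\delta_n+\sigma_n$. Thus $\sum_{n\le N}\|k_n^j\|^2=O(\Lambda_N)$. We have $\|v_n^j-P_Ev_n^j\|\le\sigma_n$. For large $n$ and every unit vector $e\in E$, the point $P_Ev_n^j+e/4$ lies in $\Omega$, so $v_n^j+e/4$ is within $2\sigma_n$ of $\Omega_n$. The projection inequality now gives $\|P_Ek_n^j\|\le8\sigma_n\|k_n^j\|$, whence
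$$\sum_{n\le N}\|P_Ek_n^j\|=O(\Lambda_N).\tag{2.6}$$

The projection inequality also yields
$$0\ge\sum_j\langle k_n^j,v_n^{j+1}-v_n^j\rangle=\sum_j\langle P_Ek_n^j,v_n^{j+1}-v_n^j\rangle+\sum_j\langle k_n^{j-1}-k_n^j,v_n^j-P_Ev_n^j\rangle.$$
Multiply by $\gamma_n/\Lambda_N$ and sum over $n\le N$. By (2.4) and (2.6), the first part tends to $\sum_j\langle p_{j+1},p_{j+1}-p_j\rangle=1$. By (2.5) and the Cauchy–Schwarz inequality, the second tends to $0$. This is a contradiction. □

We turn to (1.2), for which $(P_1)$ and $(P_2)$ are not assumed. Given a modulus $\omega$, let $\mathcal C_\omega$ consist of the mappings $\Gamma$ from $[0,1]$ to the compact convex subsets of $H$ such that
$$d_H(\Gamma(s),\Gamma(t))\le\omega(|t-s|).$$
It is complete for the metric $d_\infty(\Gamma,\Gamma')=\sup_td_H(\Gamma(t),\Gamma'(t))$. An *approximation* of $\Gamma$ is a sequence $(\Gamma_n,N_n)$ with $\Gamma_n\to\Gamma$ in $\mathcal C_\omega$ and $N_n\to\infty$. We always take $N\ge1/(2\alpha)$, so that $X_t^{\Gamma,N}$ is nonexpansive.

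Let $D\subset\Gamma(0)$ be nonempty and compact. A *dissipative motion* of $D$ in $\Gamma$ is a continuous mapping $(t,x)\mapsto f_tx$ on $[0,1]\times D$ such that $f_0x=x$, $f_tx\in\Gamma(t)$ and
$$\|f_tx-f_ty\|^2+2\int_s^t\Theta(f_\tau x,f_\tau y)\,d\tau\le\|f_sx-f_sy\|^2\qquad(s\le t).\tag{2.7}$$
When $D$ is a single point, this is simply a continuous selection of $\Gamma$ starting there.

**Theorem 2.3.** *Let $\omega$ be a modulus and $\Gamma\in\mathcal C_\omega$.*

(a) *If $X^{\Gamma_n,N_n}$ converges uniformly on $[0,1]\times D$ to a continuous mapping along some approximation of $\Gamma$, then that mapping is a dissipative motion.*

(b) *If (1.3) holds, then $X^{\Gamma_n,N_n}$ converges uniformly on $[0,1]\times\Gamma(0)$ along every approximation of $\Gamma$, always to the same dissipative motion.*

(c) *If (1.3) fails and $\dim H=\infty$, then every dissipative motion $f$ in $\Gamma$ is a limit as in (a). More precisely, for each $\varepsilon>0$ there is $\Gamma'\in\mathcal C_\omega$ with $d_\infty(\Gamma',\Gamma)\le\varepsilon$ such that, for all sufficiently large $N$,*
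$$\|X_t^{\Gamma',N}x-f_tx\|\le\varepsilon\qquad(0\le t\le1,\ x\in D).$$

*Proof.* The sets of an approximation lie in one ball, on which $\|Tx\|\le L$, say.

(a) Two runs $x_k,x_k'$ with the same sets satisfy
$$\|x_k-x_k'\|^2\le\|x_{k-1}-x_{k-1}'\|^2-\frac2N\Theta(x_{k-1},x_{k-1}')+\frac{4L^2}{N^2}.$$
Summing and passing to the limit gives (2.7). The other requirements follow from $\Gamma_n\to\Gamma$.

(b) Put $\tilde\omega(t)=\omega(t)+Lt$ and $\Phi(h)=\int_0^h\tilde\omega(t)t^{-3/2}dt$. Concavity gives
$$\frac{\tilde\omega(\tau)}{\sqrt\tau}\le2\big(\Phi(\tau)-\Phi(\tau/2)\big).\tag{2.8}$$
Consider a run $x_k$ for $\Gamma_n$ with $N=N_n$. Set
$$g_k=\frac1N\sum_{j<k}Tx_j,\qquad y_k=x_k+g_k,\qquad K_k=\Gamma_n(k/N)+g_k.$$
Then $y_k=P_{K_k}y_{k-1}$ and $d_H(K_i,K_j)\le\tilde\omega(|i-j|/N)$. For $i\le j$ define
$$\varphi_{ij}(z)=\|y_j-z\|^2-\|y_i-z\|^2,\qquad\rho_{ij}=\Big(\sup_{z\in K_i}\varphi_{ij}(z)\Big)^{1/2}.$$
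Taking $z=y_i$ shows that $\|y_j-y_i\|\le\rho_{ij}$. The function $\varphi_{ij}$ is affine, with Lipschitz constant $2\|y_j-y_i\|$.

On $K_{i+1}$ we have $\varphi_{i,i+1}\le-\ell^2$, where $\ell=\|y_{i+1}-y_i\|$. Hence
$$\rho_{i,i+1}^2\le-\ell^2+2\ell\,\tilde\omega(1/N)\le\tilde\omega(1/N)^2.$$
For $i\le l\le j$, the identity $\varphi_{ij}=\varphi_{il}+\varphi_{lj}$ gives
$$\rho_{ij}^2\le\rho_{il}^2+\rho_{lj}^2+2\rho_{lj}\,d_H(K_i,K_l).$$
Put $\tau_m=2^m/N$ and $R_m=\max\{\rho_{ij}:0\le j-i\le2^m\}$. Then $R_{m+1}^2\le2(R_m+\tilde\omega(\tau_m)/2)^2$, that is,
$$\frac{R_{m+1}}{\sqrt{\tau_{m+1}}}\le\frac{R_m}{\sqrt{\tau_m}}+\frac{\tilde\omega(\tau_m)}{2\sqrt{\tau_m}}.$$
By (2.8), $R_m\le3\sqrt{\tau_m}\,\Phi(\tau_m)$.

Fix $0<h\le1$, suppose that $N\ge h^{-2}$, and put $r=6\sqrt h\,\Phi(4h)$. Note that $\tilde\omega(h)\le r/3$. Write $x(t)=x_{\lfloor Nt\rfloor}$. For $0\le t-s\le h$, let $i=\lfloor Ns\rfloor$ and $j=\lfloor Nt\rfloor$. Choosing $m$ with $2h\le\tau_m<4h$, we get
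$$\rho_{ij}\le r,\qquad\|x(t)-x(s)\|\le r+2Lh\le2r.$$
Consequently $g_j-g_i=(t-s)Tx(s)+O(hr+h^2)$. If $z$ lies in our ball and within $r$ of $\Gamma_n(i/N)$, then
$$2\langle x(s)-z,y_j-y_i\rangle\le\varphi_{ij}(z+g_i)\le3r^2.$$
Therefore, with $C$ independent of $n$ and $h$,
$$2\big\langle x(s)-z,\,x(t)-x(s)+(t-s)Tx(s)\big\rangle\le C(r^2+h^2).\tag{2.9}$$

Let $x'(t)$ be the run with index $n'$ from the same point of $\Gamma(0)$. For large $n,n'$ we have $d_\infty(\Gamma_n,\Gamma_{n'})\le\omega(h)$. We may then take $z=x'(s)$ in (2.9), and also exchange the two runs. Add the two inequalities, and use the monotonicity of $T$ and the bound $2r$ on the increments. The result is
$$\|x(t)-x'(t)\|^2\le\|x(s)-x'(s)\|^2+C(r^2+h^2).$$
Summing over at most $2/h$ intervals, we find
$$\sup_t\|x(t)-x'(t)\|^2\le\|x(0)-x'(0)\|^2+C\big(\Phi(4h)^2+h\big).$$
Letting $n,n'\to\infty$ and then $h\to0$ shows that the sequence is uniformly Cauchy. Interlacing two approximations shows that their limits agree. The limit is continuous by the increment bound and nonexpansiveness, so (a) applies.

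(c) Fix $0<\varepsilon<1$. We write $C_0$ for constants depending only on $\Gamma$ and $T$. It suffices to prove the assertion with $C_0\sqrt\varepsilon$ in place of $\varepsilon$.

*Step 1: reduction to finitely many smooth curves.* Choose a finite $\varepsilon$-net $\{y_j\}$ in $D$. Divide $[0,1]$ into intervals $[t_k,t_{k+1}]$ of equal length $h$ on which each curve $f_ty_j$ oscillates by at most $\varepsilon$. Let $E_0$ be a finite-dimensional subspace containing all the points $f_{t_k}y_j$ and an $\varepsilon$-net of the compact set $\bigcup_t\Gamma(t)$. Take a linear isometry $R:E_0\to E_0^\perp$ and put $E=E_0\oplus RE_0$.

On $[t_k,t_{k+1}]$ choose a smooth nondecreasing function $\theta$, equal to $0$ near $t_k$ and to $\pi$ near $t_{k+1}$, such that $\chi=(1-\cos\theta)/2$ satisfies
$$\int_{t_k}^{t_{k+1}}|h\dot\chi-1|\,dt\le\varepsilon h.$$
It is obtained by modifying $\arccos(1-2(t-t_k)/h)$ near the endpoints. Define
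$$p_j(t)=\frac{f_{t_k}y_j+f_{t_{k+1}}y_j}2+\big(\cos\theta(t)\,I+\sin\theta(t)\,R\big)\frac{f_{t_k}y_j-f_{t_{k+1}}y_j}2.\tag{2.10}$$
These pieces form smooth curves in $E$ with $p_j(0)=y_j$. For $s,t\in[t_k,t_{k+1}]$ we have $\|p_j(t)-f_sy_j\|\le2\varepsilon$, and
$$\|p_j-p_l\|^2=(1-\chi)\|f_{t_k}y_j-f_{t_k}y_l\|^2+\chi\|f_{t_{k+1}}y_j-f_{t_{k+1}}y_l\|^2.$$
Since $\Theta$ is Lipschitz on bounded sets, differentiation and (2.7) give
$$-\langle\dot p_j-\dot p_l,p_j-p_l\rangle\ge h\dot\chi\,\big(\Theta(p_j,p_l)-C_0\varepsilon\big).$$
Choose smooth curves $g_j$ in $E$ with $\|g_j-P_ETp_j\|\le\varepsilon$, and put $a_j=-\dot p_j-g_j$. Then
$$\langle a_j-a_l,p_j-p_l\rangle\ge-\nu(t),\qquad\nu(t):=C_0\big(\varepsilon+|h\dot\chi(t)-1|\big).$$
The function $\nu$ is continuous, and $\int_0^1\nu\le C_0\varepsilon$.

Let $K(t)=P_E\Gamma(t)+2\varepsilon B_E$, where $B_E$ is the closed unit ball of $E$. Then $K\in\mathcal C_\omega$, $d_\infty(K,\Gamma)\le3\varepsilon$ and $p_j(t)\in K(t)$. Apply Lemma 1.4 to $K(t)$ and the pairs $(p_j(t),a_j(t))$, with one $M$ for all $t$. We obtain compact sets $W(t)$ and smooth curves $U_j=U(p_j,a_j)$, $V_j=V(p_j)$.

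*Step 2: the perturbed sets.* Take $\xi,\zeta,Z$ from Lemma 1.5 with a small $\delta$. Constants denoted by $C$ may depend on the choices in Step 1, but not on $\delta$. Identify the Euclidean tensor product $Z\otimes\hat E$ with a subspace of $E^\perp$, and define the compact convex sets
$$\tilde\Gamma(t)=\operatorname{conv}\{x+\zeta(t)\otimes V(x)+\xi(s)\otimes w:\ (x,w)\in W(t),\ s\in\mathbb R\}.\tag{2.11}$$
All phases $s$ occur at each time $t$. Thus only $\zeta$, and not the rougher curve $\xi$, affects the modulus of continuity.

To make this precise, let $\Delta(t)$ be defined by (2.11) without the term containing $\zeta$. The curves $p_j,U_j$ are Lipschitz, and $d_H(\Delta(t),K(t))\le C\delta$. Hence
$$d_H(\Delta(t),\Delta(t'))\le\omega(|t-t'|)+C\min\{|t-t'|,\delta\}\le\Big(1+\frac{C\delta}{\omega(\delta)}\Big)\omega(|t-t'|).$$
Here $\delta/\omega(\delta)\to0$ as $\delta\to0$, because $\omega$ is concave and (1.3) fails. The set $\tilde\Gamma(t)$ is the image of $\Delta(t)$ under the affine mapping $c\mapsto c+\zeta(t)\otimes V(P_Ec)$, whose Lipschitz constant is at most $1+\delta$. Lemma 1.5(4) therefore gives
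$$d_H(\tilde\Gamma(t),\tilde\Gamma(t'))\le\mu\,\omega(|t-t'|),$$
where $\mu\ge1$ and $\mu\to1$ as $\delta\to0$. So $\Gamma'=\mu^{-1}\tilde\Gamma$ belongs to $\mathcal C_\omega$, and $d_\infty(\Gamma',\Gamma)\le4\varepsilon$ for small $\delta$.

*Step 3: approximate trajectories.* Put
$$\tilde q_j(t)=p_j(t)+\zeta(t)\otimes V_j(t)+\xi(t)\otimes U_j(t)\in\tilde\Gamma(t).$$
Up to a vector of norm at most $C\delta$, the vector $\dot{\tilde q}_j+g_j$ equals $-a_j+\dot\zeta\otimes V_j+\dot\xi\otimes U_j$. Let $c$ be one of the points listed in (2.11). Lemma 1.5 and the two inequalities in (1.4) give
$$\begin{aligned}\langle c,\dot{\tilde q}_j+g_j\rangle&\ge-\langle a_j,x\rangle+\langle V(x),U_j\rangle+\langle\xi(s),\dot\zeta(t)\rangle\langle w,V_j\rangle-C\delta\\&\ge-\langle a_j,x\rangle+\langle V(x),U_j\rangle-\langle w,V_j\rangle-C\delta\\&\ge-\langle a_j,p_j\rangle-\nu(t)-C\delta.\end{aligned}$$
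For $c=\tilde q_j$, equality in Lemma 1.5(3) shows that the inner product is within $C\delta$ of $-\langle a_j,p_j\rangle$. Subtracting and taking convex combinations, we obtain
$$\langle c-\tilde q_j,\dot{\tilde q}_j+g_j\rangle\ge-\nu(t)-C\delta\qquad(c\in\tilde\Gamma(t)).$$
Let $q_j=\mu^{-1}\tilde q_j$. As $\delta\to0$, we have $q_j\to p_j$ and $\mu Tq_j\to Tp_j$ uniformly, while the component of $c-\tilde q_j$ in $E^\perp$ has norm at most $C\delta$. Recall that $\|g_j-P_ETp_j\|\le\varepsilon$. We can thus fix $\delta$ so small that $\|q_j-p_j\|\le\varepsilon$ and
$$\langle c-q_j,\dot q_j+Tq_j\rangle\ge-\nu(t)-C_0\varepsilon\qquad(c\in\Gamma'(t)).\tag{2.12}$$

*Step 4: the algorithm follows these trajectories.* Let $x_k$ be the run of (1.2) for $\Gamma'$ starting from $y_j$. Apply Lemma 1.3 to the set $\Gamma'(k/N)$ with $z=q_j((k-1)/N)$, $q=q_j(k/N)$, $y=0$ and $\lambda=1/N$. By (2.12) and the smoothness of $q_j$,
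$$\Big\|x_k-q_j\Big(\frac kN\Big)\Big\|^2\le\Big\|x_{k-1}-q_j\Big(\frac{k-1}N\Big)\Big\|^2+\frac2N\Big(\nu\Big(\frac kN\Big)+C_0\varepsilon\Big)+O(N^{-2}).$$
Also $\|x_0-q_j(0)\|\le\varepsilon$. Summing, we get $\|x_k-q_j(k/N)\|^2\le C_0\varepsilon$ for all $k$, once $N$ is large. Hence $\|X_t^{\Gamma',N}y_j-f_ty_j\|\le C_0\sqrt\varepsilon$ for all $t,j$ and all large $N$. Both $X_t^{\Gamma',N}$ and $f_t$ are nonexpansive, so the estimate extends from the net to $D$. □

For example, if $\omega(t)=\sqrt t\,(\log(1/t))^{-\beta}$ near $0$, then (1.3) holds exactly when $\beta>1$. For a constraint set that does not move, the theorem has the following consequence.

**Corollary 2.4.** *Let $\dim H=\infty$, and let $\Omega$ be compact and convex, regarded as a constant element of $\mathcal C_\omega$. Let $A$ be any maximal monotone operator whose domain has closure $\Omega$. If (1.3) fails, there is an approximation of $\Omega$ along which (1.2) converges, uniformly on $[0,1]\times\Omega$, to the semigroup of*
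$$\dot x+Tx+Ax\ni0.$$
*If (1.3) holds, every approximation has the same limit as the unperturbed method.*

*Proof.* The operator $T+A$ is maximal monotone. It generates a continuous semigroup of nonexpansive mappings of $\Omega$, whose orbits starting in the domain of $A$ are strong solutions [5]. These orbits satisfy (2.7) because $A$ is monotone, and the others do by density. Apply Theorem 2.3. □

Finally, for a typical moving set no perturbation is needed.

**Corollary 2.5.** *Let $H$ be separable and infinite-dimensional, and suppose that (1.3) fails. For every $\Gamma$ in a residual subset of $\mathcal C_\omega$, each dissipative motion in $\Gamma$ is the uniform limit of a subsequence of $(X^{\Gamma,N})_N$. In particular, each continuous selection of such a $\Gamma$ is a subsequential limit of (1.2) started at its initial point.*

*Proof.* Fix countable dense subsets of $H$ and of $C([0,1],H)$. Given finitely many points $z_j$ and curves $g_j$ from these sets and an integer $n\ge1$, let $G$ be the set of $\Gamma\in\mathcal C_\omega$ for which
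$$\max_j\sup_t\|X_t^{\Gamma,N}z_j-g_j(t)\|<\frac1n\qquad\text{for some }N\ge n.$$
By Lemma 1.1, $G$ is open, so its boundary is nowhere dense. There are countably many such sets, and the complement of the union of their boundaries is residual.

Let $\Gamma$ lie in this complement, and let $f$ be a dissipative motion of $D$ in $\Gamma$. Given $n$, choose a finite $1/n$-net $\{y_j\}$ in $D$. Take $z_j$ within $1/(3n)$ of $y_j$, and $g_j$ uniformly within $1/(3n)$ of $t\mapsto f_ty_j$. By Theorem 2.3(c), $\Gamma$ belongs to the closure of the corresponding set $G$, and hence to $G$. Nonexpansiveness now gives an $N\ge n$ with $\|X_t^{\Gamma,N}x-f_tx\|\le4/n$ on $[0,1]\times D$. □
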